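# Optimal Last-Iterate Convergence Exponents of Normalized Gradient Descent with Momentum under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent adapts to Hölder smoothness without knowing its parameters, but its rate $T^{-(1+\nu)/2}$ is not accelerated. In practice, normalization is combined with Nesterov momentum and weight decay. We prove that this combination accelerates, with constant coefficients that do not depend on the smoothness constant. We consider convex, $\nu$-Hölder-smooth objectives in the $\ell_p$ and Schatten-$p$ norms, $2\le p\le\infty$. In the smooth Euclidean case, the last iterate of the standard update converges at the rate $T^{-8/5+o(1)}$. For $p\ge6$, it attains the optimal exponent $\nu+(1+\nu)/p$ for every $\nu$. For small $p$, we exhibit a limit cycle that slows the method down. We then show that using logarithmically many weight-decay rates removes this obstacle. The resulting method has last-iterate error $T^{-\nu-(1+\nu)/p+o(1)}$ for all $p\ge2$ and all $\nu\in[0,1]$, matching the exponent of the lower bound for first-order methods. In particular, the smooth Euclidean rate is $T^{-2+o(1)}$. The coefficients depend only on $T$ and a radius, and the method uses no function values, line searches, restarts or adaptive stepsizes.

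## 1 Introduction

Several optimizers for large neural networks, including Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025), share one design. They keep a moving sum of gradients, normalize it in a chosen norm, take a step of prescribed length, and shrink the weights. The size of the gradient never sets the size of the step. Multiplying the objective by a positive constant therefore leaves the iterates unchanged.

The convex theory of this design is best understood without momentum. For $\nu$-Hölder-smooth objectives, Euclidean normalized gradient descent has rate $T^{-(1+\nu)/2}$ for the best or an averaged iterate (Grimmer, 2019; Orabona, 2023). Takezawa and Gorbunov (2026) obtained the same rate for the last iterate, using one linearly decreasing schedule for all $\nu$. The optimal Euclidean rate, however, is $T^{-(1+3\nu)/2}$. Methods known to reach it either use the smoothness parameters or adjust their steps through searches or running statistics. This raises the question of whether normalization by itself provides all the adaptivity that acceleration needs.

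We show that it does, up to a factor $T^{o(1)}$, and that this holds in every $\ell_p$ and Schatten-$p$ geometry with $p\ge2$. The difficulty is that normalization is unstable when the momentum is close to zero. Earlier accelerated bounds for related methods exclude this event by assumption. It cannot be excluded when the minimizer is unconstrained, so we control the set of times at which it occurs. Table 1 places the results among known rates.

We make three contributions.

- **The standard update accelerates (Theorem 1).** With Nesterov momentum and one weight-decay rate, the last iterate has rate $T^{-8/5+o(1)}$ in the smooth Euclidean case. Its exponent is optimal whenever $p\ge(1+\nu)(2+\nu)$.
- **A limit cycle (Proposition 3).** The instability at small momentum is real. In dimension one it sustains an oscillation whose size grows as the momentum parameter approaches one.
- **The optimal exponent for all $p$ and $\nu$ (Theorem 2).** Our main result uses $\mathcal O(\log T)$ weight-decay rates. One choice of coefficients is then optimal up to $T^{o(1)}$ for all Hölder classes and all $p\ge2$.

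**Notation.** The norm $\|\cdot\|$ is the $\ell_p$ norm on vectors or the Schatten-$p$ norm on matrices, with $2\le p\le\infty$, and $\|\cdot\|_*$ is its dual. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume that $T$ exceeds an absolute constant, and write

$$
Q=\left\lceil \exp\left(2\sqrt{\log T\,\log\log T}\right)\right\rceil=T^{o(1)},\qquad s=\frac{1+\nu}{p},\qquad q=\frac{1+\nu}{2+\nu}.
$$

**Table 1.** Exponents $\alpha$ in dimension-free rates $T^{-\alpha+o(1)}$. The third column lists what is used besides the horizon and a radius.

| Reference | Setting | Stepsizes use | Exponent |
|---|---|---|---|
| Takezawa and Gorbunov (2026) | $p=2$ | nothing | $(1+\nu)/2$ |
| Frank–Wolfe (Nesterov, 2018) | any norm | nothing | $\nu$ |
| Nemirovski and Nesterov (1985) | $2\le p<\infty$ | smoothness parameters | $\nu+(1+\nu)/p$ |
| Nesterov (2015) | $p=2$ | line search, target accuracy | $(1+3\nu)/2$ |
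| Theorem 1 **(new)** | $p=2,\ \nu=1$ | nothing | $8/5$ |
| Theorem 1 **(new)** | $p\ge2$ | nothing | $\nu+\min\{\frac{1+\nu}{p},\frac1{2+\nu}\}$ |
| Theorem 2 **(new)** | $p\ge2$ | nothing | $\nu+(1+\nu)/p$ |

## 2 Related Work

**Normalized Methods with Momentum.** Momentum in normalized methods has mainly been analyzed as a way to reduce noise (Cutkosky and Mehta, 2020). With weight decay, these methods are variants of the Frank–Wolfe algorithm (Pethick et al., 2025), for which the general smooth convex rate is $1/T$. Faster rates on curved sets are known under additional assumptions, such as strong convexity or a gradient that stays away from zero (Garber and Hazan, 2015; Kerdreux et al., 2021). The closest result is that of Li et al. (2021), who obtain $\widetilde{\mathcal O}(1/T^2)$ for a momentum Frank–Wolfe method on certain norm balls when the constraint is active. We make none of these assumptions. For $p=\infty$ and $\nu=0$, Muon can fail to converge (Parshakova et al., 2026; Lai et al., 2026).

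**Universal Acceleration.** Optimal Euclidean rates without knowledge of the smoothness parameters have been obtained through line searches (Nesterov, 2015), local curvature estimates (Li and Lan, 2023) and AdaGrad-type stepsizes (Rodomanov et al., 2024). Richtárik and Mahran (2026) accelerate with normalized gradients by searching over rays and planes. Pethick (2026) studies dual averaging in Schatten-$p$ norms, with stepsizes that depend on the smoothness constant. To our knowledge, no normalized method with coefficients fixed in advance was known to attain the optimal exponents.

**Techniques.** For one weight-decay rate, our energy is a version of the Lyapunov function of Chen et al. (2024). Its interpretation and the cross term in Lemma 2 go back to Hamiltonian descent (Maddison et al., 2018). Lemma 1 combines two known ideas: acceleration through gradient prediction (Wang and Abernethy, 2018; Joulani et al., 2020) and the stability of linear minimization on curved sets (Huang et al., 2017). Comparing a last iterate with earlier iterates on many time scales is due to Shamir and Zhang (2013), and Zamani and Glineur (2025) use moving reference points. Weights with fast and slow components appear in Hinton and Plaut (1987). The new steps here are the count of small-momentum times in Appendix B and the dissipation and multiscale arguments in Appendix D.

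## 3 Preliminaries

Let $\mathcal X=\{x:\|x\|\le R\}$. Let $x^\star$ minimize $f$ over $\mathcal X$, and put $f^\star=f(x^\star)$. This includes unconstrained minimization whenever some minimizer has norm at most $R$.

**Assumption 1 (Convexity).** The function $f$ is finite and convex on the whole space.

**Assumption 2 ($(\nu,M_\nu)$-Hölder Smoothness).** For some $\nu\in[0,1]$ and $M_\nu>0$, and for all $x,y$,

$$
\|\nabla f(x)-\nabla f(y)\|_*\le M_\nu\|x-y\|^\nu .
$$

For $\nu=0$, this means that any two subgradients differ by at most $M_\nu$, and $\nabla f$ denotes any subgradient. The two assumptions give

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+M_\nu\|y-x\|^{1+\nu}. \tag{1}
$$

Let $\operatorname{lmo}(v)$ be any minimizer of $\langle v,z\rangle$ over $z\in\mathcal X$. For $p=2$ and $v\ne0$, it equals $-Rv/\|v\|$. For $p=\infty$, one may take $-R$ times the sign of a vector or the polar factor of a matrix. We write $g_t=\nabla f(x_t)$.

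### 3.1 Existing Upper and Lower Bounds

**Proposition 1 (Takezawa and Gorbunov, 2026).** *Let $p=2$, let Assumptions 1 and 2 hold, and let $R$ be the initial distance to an unconstrained minimizer. Normalized gradient descent with step lengths $\frac{R}{\sqrt T}(1-\frac{t}{T+1})$ has last-iterate error $\mathcal O(M_\nu R^{1+\nu}T^{-(1+\nu)/2})$.*

**Proposition 2 (Guzmán and Nemirovski, 2015; Nemirovski and Yudin, 1983, for $\nu=0$).** *In sufficiently high dimension, every deterministic method making $T$ first-order queries has worst-case error on $\mathcal X$ at least*

$$
\frac{c\,M_\nu R^{1+\nu}}{\min\{p,\log T\}^{\nu}\;T^{\nu+s}}
$$

*over the functions satisfying Assumptions 1 and 2.*

These two results serve only for comparison. Our proofs do not use them.

## 4 Normalized Momentum with One Weight-Decay Rate

Start from any $x_0\in\mathcal X$ and $m_0=0$, and iterate

$$
z_t=\operatorname{lmo}(\beta m_t+g_t),\qquad x_{t+1}=(1-\mu)x_t+\mu z_t,\qquad m_{t+1}=\beta m_t+g_{t+1}. \tag{2}
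$$

This is normalized steepest descent with Nesterov momentum $\beta$, learning rate $\mu R$ and decoupled weight decay $\mu$. For the spectral norm it is Muon with exact orthogonalization, except that the first gradient is not stored in the buffer.

Our bounds contain the remainder

$$
\varrho_T=2\exp(-\sqrt Q)\,\bigl(f(x_0)-f^\star\bigr),
$$

which decays faster than any power of $T$. If $x^\star$ is an unconstrained minimizer, then $f(x_0)-f^\star\le4M_\nu R^{1+\nu}$ by (1), so $\varrho_T$ can be absorbed into the main term.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $\mu=Q/T$ and $\beta=1-\lambda$ with $\mu\le\lambda\le1/2$. Then, for every $t\ge T$, method (2) satisfies*

$$
f(x_t)-f^\star\le Q^5M_\nu R^{1+\nu}\left(\frac{\lambda^{s}}{T^{\nu}}+\frac{\lambda^{-q}}{T^{1+\nu}}\right)+\varrho_T .
$$

The proof is in Appendix B.

**Discussion.** The choice $\lambda=\mu$ does not depend on $\nu$, $M_\nu$ or $p$, and gives the exponent $\nu+\min\{s,1/(2+\nu)\}$. By Proposition 2, this is optimal when $p\ge(1+\nu)(2+\nu)$. That range contains all $\nu$ when $p\ge6$. It also contains non-smooth objectives for all $p\ge2$, where the rate is $T^{-1/p+o(1)}$.

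For $p=2$, the same choice improves on the exponent of Proposition 1 for every $\nu>0$. If $\nu$ is known and $p<(1+\nu)(2+\nu)$, then $\lambda=T^{-1/(s+q)}$ gives the larger exponent $\nu+(2+\nu)/(p+2+\nu)$. In the smooth Euclidean case this is $8/5$, attained with $1-\beta=T^{-3/5}$.

### 4.1 Proof Sketch

**Energy.** Suppose $f^\star=0$. We use the energy $E_t=f(x_t)+K_t$, with kinetic part $K_t=\mu\max_{z\in\mathcal X}\langle m_t,x_t-z\rangle$. The Nesterov direction $\beta m_t+g_t$ predicts $m_{t+1}$. When the momentum is large, curvature of the ball and smoothness of $f$ absorb almost all of the prediction error (Lemma 1). Energy can then increase substantially only when the momentum is small. We call such times *stops*.

**Two stops.** Between two stops $a<b$, the gradients nearly cancel. Convexity then gives, for every point $y$,

$$
\operatorname{avg}_{a<t\le b}\bigl(f(x_t)-K_t\bigr)\le f(y)+\text{error},
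$$

where the error depends on $\|y-x_b\|/(b-a)$ (Lemma 2). If $f(y)$ is far below the energy, some iterate between the stops must also have a value far below the energy. That iterate can serve as a closer reference point for shorter intervals. Repeating the argument shows that stops are rare while the energy is high. The energy they add cannot compensate for the friction $\lambda K_t$.

### 4.2 A Limit Cycle

The second term in Theorem 1 comes from the stops. Some term of this form is necessary.

**Proposition 3.** *Let $0<\mu\le\lambda\le c$ and $\beta=1-\lambda$. For all $\nu$, $M_\nu$ and $R$, there are a one-dimensional $f$ satisfying Assumptions 1 and 2, with an unconstrained minimizer in $\mathcal X$, and a point $x_0\in\mathcal X$, such that method (2) satisfies*

$$
\limsup_{t\to\infty}f(x_t)-f^\star\ge c\,M_\nu(\mu R)^{1+\nu}\lambda^{-1/2}.
$$

The proof is in Appendix C. With $\lambda=\mu$, the exponent of (2) in a guarantee for all $t\ge T$ is therefore at most $\nu+1/2$. This is suboptimal for $p=2$ and every $\nu>0$.

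## 5 Normalized Momentum with Several Weight-Decay Rates

We keep the momentum and the normalization unchanged and alter only the weight decay. For an integer $J\ge1$, put $\mu_j=2^{j-1}\mu$ and $\omega=(\sum_{j=1}^J1/\mu_j)^{-1}$. Start from $x_0^j=x_0\in\mathcal X$ and $m_0=0$, and iterate

$$
\begin{aligned}
z_t&=\operatorname{lmo}(\beta m_t+g_t),& x^j_{t+1}&=(1-\mu_j)x^j_t+\mu_jz_t\quad(1\le j\le J),\\
x_{t+1}&=\sum_{j=1}^J\frac{\omega}{\mu_j}x^j_{t+1},& m_{t+1}&=\beta m_t+g_{t+1}.
\end{aligned} \tag{3}
$$

Thus the weights are a sum of $J$ components. Each component receives the same normalized step $\omega z_t$ and decays at its own rate. An iteration costs one gradient and one normalization. For $J=1$ we recover (2).

**Theorem 2.** *Let Assumptions 1 and 2 hold. Take $\mu=Q/T$, $\beta=1-\mu$ and $J=\lfloor\log_2(1/\mu)\rfloor$. Then, for every $t\ge T$, method (3) satisfies*

$$
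f(x_t)-f^\star\le\frac{Q^5M_\nu R^{1+\nu}}{T^{\nu+(1+\nu)/p}}+\varrho_T .
$$

The proof is in Appendix D.

**Discussion.** The exponent agrees with Proposition 2 for every $p\in[2,\infty]$ and $\nu\in[0,1]$. For $p=2$, it raises the exponent of Proposition 1 from $(1+\nu)/2$ to $(1+3\nu)/2$, using the same prior information. For $p=\infty$, the optimal exponent is $\nu$, so there is no acceleration to be gained.

The proofs use only two properties of $\mathcal X$: its diameter is at most $2R$, and it satisfies the curvature inequality (7) below. Both theorems therefore hold for any compact convex set with these properties. In particular, on a strongly convex set, (3) has rate $T^{-2+o(1)}$ for smooth convex objectives, with one linear minimization per iteration and no assumption on the location of the minimizer.

### 5.1 Proof Sketch

In (2), friction acts on the time scale $1/\lambda$, so a faster oscillation loses little energy in each period. In (3), component $j$ dissipates energy whenever the current direction differs from the directions used during the last $1/\mu_j$ steps. Every period is matched by some component.

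To turn this into an inequality, we compare the iterates between two consecutive stops with a point that covers an earlier displacement of the trajectory three times as fast. The result is Lemma 4: if little energy is lost between these stops, then no nearby point has a value much below the energy.

Now suppose the energy is too high at a stop. We show that $f$ is almost as large as this energy throughout a growing sequence of balls around the iterate. At each scale, the recent stops are either spread out, in which case Lemma 2 applies, or preceded by a long gap, in which case Lemma 4 applies. Each round multiplies the radius by $Q$ and the error by $\mathcal O(\log T)$. After about $\log T/\log Q$ rounds the ball contains $x^\star$, which is a contradiction.

## 6 Conclusion

Normalization, Nesterov momentum and weight decay, all with fixed coefficients, suffice for the optimal last-iterate exponent on every Hölder class in the $\ell_p$ and Schatten-$p$ norms with $p\ge2$. One decay rate is enough for $p\ge6$, and logarithmically many are enough for all $p\ge2$.

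The results concern exact gradients and identify exponents. The factor $Q^5$ is large at practical horizons, and we do not know whether it can be made polylogarithmic. The best exponent of the single-rate method for $p<(1+\nu)(2+\nu)$ also remains open.

## A Useful Lemmas

**Notation.** This appendix treats (3) with $\beta=1-\lambda$, where $\mu=Q/T\le\lambda\le1/2$ and all $\mu_j\le1/2$. It therefore applies to both theorems. We assume $f^\star=0$ and write $f_t=f(x_t)$. For $t<0$, set $x_t=x_t^j=z_t=x_0$ and $m_t=0$.

All the points $x_t,x_t^j,z_t$ lie in $\mathcal X$. For every integer $t$,

$$
x_t-x_{t+1}=\omega\sum_j(x_t^j-z_t),\qquad \|x_t-x_{t+1}\|\le\eta:=2RJ\omega . \tag{4}
$$

Since $\mu/2\le\omega\le\mu$, we have $R\mu\le\eta\le2RJ\mu$. The affine function

$$
\rho_t(z)=\langle m_t,z\rangle-\min_{z'\in\mathcal X}\langle m_t,z'\rangle
$$

is nonnegative on $\mathcal X$. Define

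$$
K_t^j=\omega\rho_t(x_t^j),\qquad K_t=\sum_jK_t^j,\qquad D_t=\sum_j\mu_jK_t^j,\qquad E_t=f_t+K_t,
$$

and put $k_t=\eta\|m_t\|_*$ and $U=M_\nu(8\eta)^{1+\nu}$. The definitions and (4) give

$$
0\le K_t\le\min\{k_t,E_t\},\qquad \langle m_t,x_t-x_{t+1}\rangle=K_t-J\omega\rho_t(z_t)\le K_t. \tag{5}
$$

**Lemma 1 (Energy).** *For each $t\ge1$ there is $\gamma_t\in[0,U]$ such that*

$$
E_t+D_t+\lambda K_{t-1}\le E_{t-1}+\gamma_t. \tag{6}
$$

*Moreover, for every $h\ge1$, the inequality $k_t\ge Uh^{1-s}$ implies $\gamma_t\le Uh^{-s}$.*

*Proof.* Let $B=f_{t-1}-f_t-\langle g_t,x_{t-1}-x_t\rangle$. Since $g_t=m_t-\beta m_{t-1}$, (4) and (5) give

$$
f_t-f_{t-1}+B\le\beta K_{t-1}-\omega\sum_j\langle m_t,x_{t-1}^j-z_{t-1}\rangle .
$$

Using $x_t^j-z_{t-1}=(1-\mu_j)(x_{t-1}^j-z_{t-1})$ and $\mu_j\le1/2$, we get

$$
\langle m_t,x_{t-1}^j-z_{t-1}\rangle=\frac{\rho_t(x_t^j)-\rho_t(z_{t-1})}{1-\mu_j}\ge(1+\mu_j)\rho_t(x_t^j)-2\rho_t(z_{t-1}).
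$$

Thus (6) holds with $\gamma_t=\max\{0,X-B\}$, where $X=(\eta/R)\rho_t(z_{t-1})$.

Put $\bar z=\operatorname{lmo}(m_t)$, $w=\|z_{t-1}-\bar z\|/R\le2$ and $\delta=g_t-g_{t-1}$. The point $z_{t-1}$ minimizes $\langle m_t-\delta,\cdot\rangle$ on $\mathcal X$. Hence $\rho_t(z_{t-1})\le\langle\delta,z_{t-1}-\bar z\rangle$, and so $X\le\eta w\|\delta\|_*$.

The function $f(\cdot)-f_t-\langle g_t,\cdot-x_t\rangle$ is nonnegative. At $x_{t-1}$ it has value $B$ and gradient $-\delta$. Applying (1) to a steepest descent step of length $r$ for this function gives $r\|\delta\|_*\le B+M_\nu r^{1+\nu}$. With $r=2\eta w$, we obtain

$$
X-B\le U(w/4)^{1+\nu}-X .
$$

This proves $\gamma_t\le U$, which is the whole claim when $p=\infty$.

For $p<\infty$, we use the inequality $\|\frac{u+v}2\|^p+\|\frac{u-v}2\|^p\le\frac12(\|u\|^p+\|v\|^p)$ of Clarkson (1936), proved for Schatten norms by McCarthy (1967). It shows that the midpoint of $z_{t-1}$ and $\bar z$ has norm at most $R(1-(w/2)^p/p)$. Since $\rho_t$ is affine and vanishes at $\bar z$,

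$$
\rho_t(z_{t-1})\ge\frac{2R}{p}\|m_t\|_*\left(\frac w2\right)^p\ge R\|m_t\|_*\left(\frac{\|z_{t-1}-\bar z\|}{4R}\right)^p. \tag{7}
$$

With $\xi=(w/4)^p$, it follows that $X-B\le U\xi^s-k_t\xi$. If $\xi\le1/h$, this is at most $Uh^{-s}$. If $\xi>1/h$ and $k_t\ge Uh^{1-s}$, it is nonpositive because $s\le1$. ∎

For $a<b$, let $\operatorname{avg}_{a,b}$ denote the average over $a<t\le b$ with weights proportional to $\beta^{b-t}$. We will use $1-x\ge4^{-x}$ for $x\in[0,1/2]$. It shows that, if $n=b-a\le7/\lambda$, then $\sum_{a<t\le b}\beta^{b-t}\ge cn$, so each normalized weight is at most $C/n$.

**Lemma 2 (Comparison).** *Let $0\le a<b$, $n=b-a\le7/\lambda$ and $k_a,k_b\le\vartheta$. For any points $y_{a+1},\dots,y_{b+1}$,*

$$
\operatorname{avg}_{a,b}\bigl(f_t-K_t-f(y_t)+\langle m_t,y_t-y_{t+1}\rangle\bigr)\le C\vartheta\left(1+\frac{\|x_a-y_{a+1}\|+\|x_b-y_{b+1}\|}{n\eta}\right). \tag{8}
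$$

*In particular, for any point $y$,*

$$
\operatorname{avg}_{a,b}(f_t-K_t)\le f(y)+C\vartheta\left(1+\frac{\|x_b-y\|}{n\eta}\right). \tag{9}
$$

*Furthermore, for every $b\ge1$, with no condition on $k_b$,*

$$
\sum_{t=1}^b\beta^{b-t}(E_t-2K_t)\le K_b/\mu. \tag{10}
$$

*Proof.* Put $H_t=\langle m_t,x_t-y_{t+1}\rangle-K_t$. By (5), $\langle m_{t-1},x_t-y_t\rangle\ge H_{t-1}$. Convexity and $m_t=\beta m_{t-1}+g_t$ therefore give

$$
H_t\ge\beta H_{t-1}+f_t-K_t-f(y_t)+\langle m_t,y_t-y_{t+1}\rangle .
$$

Multiply by $\beta^{b-t}$ and sum over $a<t\le b$. The boundary terms satisfy $|H_t|\le k_t(1+\|x_t-y_{t+1}\|/\eta)$, which proves (8). Taking $y_t=y$ and using $\|x_a-x_b\|\le n\eta$ proves (9).

For (10), sum from $a=0$ with $y_t=x^\star$. Then $H_0=0$ and $H_b\le\rho_b(x_b)=\sum_jK_b^j/\mu_j\le K_b/\mu$. ∎

We now fix

$$
\theta=U\lambda^{s-1},\qquad \Theta=\frac{\lambda\theta}{\mu},\qquad N=\left\lceil\frac3\lambda\right\rceil,\qquad W=\left\lceil\frac6\mu\right\rceil,\qquad \zeta=Q^{-1/2},\qquad L=\left\lceil\frac{\log T}{\log Q}\right\rceil.
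$$

Then $U\le\theta\le\Theta$ and $N\le W\le7/\mu<T$. The definition of $Q$ gives

$$
4^L=Q^{o(1)},\qquad (C\log T)^L=Q^{1/4+o(1)}. \tag{11}
$$

A time $t\ge0$ is a **stop** if $k_t\le\theta$. In particular, $0$ is a stop. By Lemma 1 with $h=1/\lambda$, we have $\gamma_t\le\lambda\theta$ whenever $t$ is not a stop. Hence

$$
\sum_{a<t\le b}\gamma_t\le8\Theta\quad\text{if }0\le a<b\le a+W\text{ and }(a,b)\text{ contains no stop}. \tag{12}
$$

For a suitable $\varepsilon$, each theorem will follow from

$$
E_t\le\varepsilon+2E_0\exp(-\zeta\mu t)\qquad\text{for all }t\ge0. \tag{13}
$$

Indeed, $f_t\le E_t$, and the last term is at most $\varrho_T$ for $t\ge T$. The next lemma describes what happens if (13) fails.

**Lemma 3 (First violation).** *Let $\varepsilon\ge Q^2\Theta$, and suppose that (13) fails. Then there are $\tau\ge1$ and $\bar E>\varepsilon$ with the following properties.*

1. *For $t\in[\tau-6W,\tau]$ we have $E_t\le\bar E$. If also $t\le0$, then $E_t\le\bar E/2$.*
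2. *If $b\in[\tau-3W,\tau]$ and $E_t\ge0.9\bar E$ on $(b-N,b]$, then*
$$
\lambda\sum_{b-N<t\le b}K_t+\frac\lambda\mu K_b\ge\frac{\bar E}3 .
$$
3. *If $b\in[\tau-2W,\tau]$ and $E_b\ge0.99\bar E$, then $[b-W,b)$ contains a stop.*
4. *There is a stop $b_*\in[\tau-W,\tau)$ with $f_{b_*}\ge\bar E-\delta_0$, where $\delta_0=51\zeta\bar E$.*

*Proof.* Let $\tau$ be the first violation of (13), and set $\bar E=E_\tau\exp(6\zeta\mu W)$. Comparing the right side of (13) at times $t$ and $\tau$ gives

$$
E_t\le E_\tau\exp(\zeta\mu(\tau-t))\quad(0\le t\le\tau),\qquad 2E_0\le E_\tau\exp(\zeta\mu\tau).
$$

Since $E_t=E_0$ for $t\le0$, this proves (1).

For (2), property (1) shows that $b\ge N$. Multiply (10) by $\lambda$. The last $N$ terms contribute at least

$$
0.9(1-\beta^N)\bar E-2\lambda\sum_{b-N<t\le b}K_t\ge0.85\bar E-2\lambda\sum_{b-N<t\le b}K_t .
$$

For the earlier terms, use $E_t-2K_t\ge-E_t$ and $E_{b-i}\le\bar E\exp(\zeta\lambda i)$. They contribute at least $-\bar E\lambda\sum_{i\ge N}\exp(-0.99\lambda i)\ge-0.1\bar E$. This proves (2).

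For (3), suppose that $[b-W,b)$ has no stop. Property (1) gives $b\ge1$, so $b>W$ because $0$ is a stop. By (6) and (12), $E_t\ge E_b-8\Theta\ge0.9\bar E$ on $[b-W,b]$, and

$$
\lambda\sum_{b-W\le t<b}K_t\le0.01\bar E+8\Theta\le0.02\bar E .
$$

Among the $\lceil1/\mu\rceil$ times before $b$, some $b'$ therefore satisfies $(\lambda/\mu)K_{b'}\le0.02\bar E$. Since $b'-N\ge b-W$, this contradicts (2) at $b'$.

Finally, $E_\tau\ge(1-42\zeta)\bar E$. By (3), the last stop $b_*$ before $\tau$ lies in $[\tau-W,\tau)$. From (5), (6) and (12), we get $f_{b_*}\ge E_{b_*}-\theta\ge E_\tau-9\Theta$. Since $\Theta\le\zeta\bar E$, this proves (4). ∎

## B Proof of Theorem 1

Here $J=1$. Put

$$
\Lambda=\lambda^s/\mu+\lambda^{-q},\qquad \varepsilon=Q^2U\Lambda\ge Q^2\Theta .
$$

Since $U\le256M_\nu R^{1+\nu}(Q/T)^{1+\nu}$, it suffices to prove (13). Suppose it fails, apply Lemma 3, and write $b=b_*$.

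Let $I=(t_0,b]$ be the longest integer interval of this form inside $(b-N,b]$ on which $E_t\ge\bar E-2\delta_0$. It contains $b$, and $t_0\ge0$ by Lemma 3(1). We derive incompatible bounds on $\sum_{t\in I}\gamma_t$.

**Step 1: a lower bound.** Summing (6) gives

$$
\sum_{t\in I}\gamma_t\ge E_b-E_{t_0}+\lambda\sum_{t_0\le t<b}K_t .
$$

If $t_0>b-N$, then $E_b-E_{t_0}\ge\delta_0$. If $t_0=b-N$, then Lemma 3(2) and $K_b\le\theta$ bound the right side below by $\bar E/3-2\Theta-\delta_0\ge\delta_0$. In both cases,

$$
\sum_{t\in I}\gamma_t\ge\delta_0\ge Q^{3/2}U\Lambda. \tag{14}
$$

**Step 2: a low value nearby.** Some $r\in(b-N,b]$ satisfies $f_r\le0.97\bar E$. Otherwise $E_t\ge0.97\bar E$ and $K_t\le0.03\bar E$ throughout this interval. The left side in Lemma 3(2) would then be at most $0.105\bar E+\Theta<\bar E/3$.

**Step 3: counting small momenta.** For $0<\vartheta\le\theta$, let $Z(\vartheta)=\{t\in I:k_t\le\vartheta\}$. We claim that

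$$
|Z(\vartheta)|\le CQ\left(\Lambda+\frac{\vartheta}{\lambda U\Lambda}\right). \tag{15}
$$

Put $n_i=N/Q^i$ and $\kappa_i=0.03\cdot4^{-i}\bar E$. By (11), for $0\le i\le L$,

$$
\kappa_i\ge8\delta_0,\qquad \kappa_i\ge QU\Lambda\ge Q\vartheta .
$$

We build a tree of half-open real intervals. Its root is $(b-N,b]$, and its nodes at depth $i$ have length $n_i$. Splitting a node means dividing it into $Q$ equal children. We always split the root. A child of a node at depth $i$ is split if it contains two points $a<a'$ of $Z(\vartheta)$ with

$$
a'-a\ge C_1\vartheta n_i/\kappa_i, \tag{16}
$$

where $C_1$ is a sufficiently large absolute constant. Otherwise the child is a leaf. A split node has length at least one, so its depth is at most $L$.

We show by induction that a split node at depth $i$ contains a time $r$ with $f_r\le\bar E-\kappa_i$. For the root, this is Step 2. Consider a split child, and apply (9) on $(a,a']$ with $y=x_r$ supplied by its parent. Both $\|x_{a'}-y\|/\eta$ and $a'-a$ are at most $n_i$. By (16), the error in (9) is therefore at most $\kappa_i/4$. Hence some $r'\in(a,a']$ satisfies

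$$
f_{r'}-K_{r'}\le\bar E-3\kappa_i/4 .
$$

Since $r'\in I$, we also have $\bar E-\kappa_i/4\le f_{r'}+K_{r'}\le\bar E$. Adding and subtracting give

$$
f_{r'}\le\bar E-3\kappa_i/8\le\bar E-\kappa_{i+1},\qquad k_{r'}\ge K_{r'}\ge\kappa_i/4. \tag{17}
$$

The first inequality completes the induction.

The second shows that split children cannot be short. Put $\ell=a'-a$. By the momentum recursion, $\|\operatorname{avg}_{a,a'}g_t\|_*\le C\vartheta/(\ell\eta)$. By Assumption 2, each gradient in $(a,a']$ is within $M_\nu(\ell\eta)^\nu$ of this average. Summing the momentum recursion from $a$ to $r'$ yields

$$
k_{r'}\le C\vartheta+U\ell^{1+\nu}.
$$

Together with (17), this gives $\ell^{1+\nu}\ge\kappa_i/(8U)\ge\Lambda$.

Thus every leaf of depth at least two has length at least $\Lambda^{1/(1+\nu)}/Q$. The leaves partition the root, so their number is at most

$$
Q+QN\Lambda^{-1/(1+\nu)}\le Q+4Q\lambda^{-1+1/(2+\nu)}\le5Q\Lambda .
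$$

A leaf of length $n_{i+1}$ violates (16) for every pair of its points in $Z(\vartheta)$. It therefore contains at most $1+C_1Q\vartheta n_{i+1}/(U\Lambda)$ such points. Summing over the leaves proves (15).

**Step 4: an upper bound.** Let $h$ range over the powers of two in $[1,1/\lambda]$, so that $Uh^{1-s}\le\theta$. For $t\in I$, take the smallest such $h$ with $k_t\le Uh^{1-s}$. Lemma 1 gives $\gamma_t\le2Uh^{-s}$. If there is no such $h$, it gives $\gamma_t\le2U\lambda^s$. By (15),

$$
\sum_{t\in I}\gamma_t\le2NU\lambda^s+CQU\sum_h\left(\Lambda+\frac{h^{1-2s}}{\lambda\Lambda}\right).
$$

Since $q\ge1/2$ and $\mu\le\lambda$, we have $\Lambda\ge\max\{\lambda^{-1/2},\lambda^{s-1}\}$. Consequently $N\lambda^s\le4\Lambda$ and

$$
h^{1-2s}/\lambda\le\max\{\lambda^{-1},\lambda^{2s-2}\}\le\Lambda^2 .
$$

It follows that $\sum_{t\in I}\gamma_t\le CQ(\log T)U\Lambda$. This contradicts (14), because $\sqrt Q/\log T\to\infty$. ∎

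## C Proof of Proposition 3

Let $\ell=\mu R$ and $n=\lfloor c_1\lambda^{-1/2}\rfloor\ge3$, where $c_1$ is a small absolute constant. Choose $A\in(0,R)$ so that $(1-\mu)^{2n}(R+A)=R-A$, and start at $x_0=A$.

Consider the periodic path consisting of $2n$ steps with $z_t=-R$ followed by $2n$ steps with $z_t=R$. It goes from $A$ to $-A$ and back. Since $A\le2n\ell$, each step has length $\ell(1+\mathcal O(n\mu))$. For small $c_1$, its points are therefore within $\ell/4$ of the sites $i\ell$, visited in the order $i=n,n-1,\dots,-n,\dots,n-1,n$. We construct $f$ so that (2) follows this path.

Let $\sigma=M_\nu(\ell/2)^\nu/9$ and $w\in[5,7]$. Within distance $\ell/4$ of site $i$, define

$$
\frac{f'(x)}{\sigma}=\begin{cases}1,&i\ge-1,\\-1,&-n<i\le-2,\\-1-w,&i\le-n,\end{cases}
$$

and interpolate $f'$ linearly in between. Then $f$ is convex and is minimized inside $\mathcal X$. It also satisfies

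$$
|f'(x)-f'(y)|\le9\sigma\min\{1,2|x-y|/\ell\}\le M_\nu|x-y|^\nu .
$$

Measure $m_t$ and $v_t=\beta m_t+g_t$ in units of $\sigma$. First compute them along one period with $\beta=1$, $w=6$ and initial momentum zero.

- Moving left, $m=n-i$ at sites $i\ge-1$, and $m=n+i+2$ at sites $-n<i\le-2$. At all these sites $v\ge1$.
- At site $-n$, we have $m=-4$ and $v=-11$.
- Moving right, $m=-4-i-n$ for $i\le-2$, and $m=i-n$ for $i\ge-1$. Thus $v\le-1$ through site $n-2$, and the momentum returns to zero at site $n$.

Using $\beta=1-\lambda$ changes these numbers by $\mathcal O(\lambda n^2)$. Over one period, the momentum is mapped by $m\mapsto\beta^{4n}m+F(w)$, where $F(6)=\mathcal O(\lambda n^2)$ and $F'(w)=-\beta^{2n}$. We can therefore choose $w=6+\mathcal O(\lambda n^2)$ with $F(w)=-(1-\beta^{4n})/4$. The map then sends $[-1/4,0]$ into $[-1/4,0)$.

In every period, each $v_t$ now differs from its value in the list by at most $1/4+\mathcal O(\lambda n^2)<1$. All the listed signs are preserved. At the one remaining position, site $n-1$ while moving right, we have $v_t=\beta m_t+1=m_{t+1}<0$, as required.

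Thus (2) follows the path forever. It returns to $A$ in every period, and $f(A)-f^\star\ge\sigma n\ell$. This proves the claim. ∎

## D Proof of Theorem 2

Here $\lambda=\mu$, so $\Theta=\theta$ and $W\le7/\lambda$. The choice of $J$ gives $1/4<\mu_J\le1/2$.

**Lemma 4 (Consecutive stops).** *Let $a<b$ be consecutive stops with $n=b-a\le W$. Suppose that $E_t\le\bar E$ on $[a-3n,b]$. Then every point $y$ satisfies*

$$
\bar E-f(y)\le CJ(\bar E-E_b+\theta)+C\theta\frac{\|y-x_b\|}{n\eta}.
$$

*Proof.* By (6) and (12),

$$
\sum_{a<t\le b}D_t\le\bar E-E_b+8\theta,\qquad E_t\ge E_b-8\theta\quad(a<t\le b). \tag{18}
$$

For $a<t\le b+1$, define the moving reference point

$$
y_t=x_{a-3n}+\frac{t-a-1}{n}(x_a-x_{a-3n}).
$$

Convexity gives $f(y_t)\le\bar E$. We claim that

$$
\langle m_t,y_t-y_{t+1}\rangle\ge3K_t-CJnD_t\qquad(a<t\le b). \tag{19}
$$

Fix such a $t$, and put $S=\omega\sum_{i=a-3n}^{t-1}\rho_t(z_i)$. For $a-3n\le r\le t$, unrolling (3) gives

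$$
K_t^j=(1-\mu_j)^{t-r}\omega\rho_t(x_r^j)+\mu_j\omega\sum_{i=r}^{t-1}(1-\mu_j)^{t-1-i}\rho_t(z_i).
$$

All terms are nonnegative. Taking $r=a-3n$ for the lower bound, we obtain

$$
\mu_j(1-\mu_j)^{4n}S\le K_t^j\le\omega\rho_t(x_r^j)+\mu_jS. \tag{20}
$$

Call $j$ *slow* if $\mu_j<1/(4n)$ and *fast* otherwise, and split $K_t=K_t^{\rm slow}+K_t^{\rm fast}$ accordingly. Then

$$
\sum_{j\text{ slow}}\mu_j\le\frac1{2n},\qquad K_t^{\rm fast}\le4nD_t .
$$

The index $J$ is fast. The smallest fast index $j$ satisfies $1/(4n)\le\mu_j\le7/n$, because the rates double and $\mu_1\le7/n$. For this index, the lower bound in (20) gives $S/n\le CK_t^{\rm fast}$.

For $a-3n\le r<a$, (4) and the upper bound in (20) give

$$
\langle m_t,x_r-x_{r+1}\rangle=\omega\sum_j\rho_t(x_r^j)-J\omega\rho_t(z_r)\ge K_t^{\rm slow}-\frac{S}{2n}-J\omega\rho_t(z_r).
$$

Summing over these $3n$ values of $r$ and dividing by $n$, we find

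$$
\langle m_t,y_t-y_{t+1}\rangle\ge3K_t^{\rm slow}-(J+2)\frac Sn\ge3K_t-CJK_t^{\rm fast}.
$$

This proves (19).

Insert (19) into (8). We have $\|x_a-y_{a+1}\|\le3n\eta$ and $\|x_b-y_{b+1}\|\le n\eta$, and every averaging weight is at most $C/n$. Using (18), we get

$$
\operatorname{avg}_{a,b}(f_t+2K_t)\le\bar E+CJ(\bar E-E_b+\theta).
$$

Add twice this inequality to (9). The left sides sum to $3\operatorname{avg}_{a,b}E_t$, which is at least $3E_b-24\theta$ by (18). Hence

$$
3E_b\le2\bar E+f(y)+CJ(\bar E-E_b+\theta)+C\theta\frac{\|y-x_b\|}{n\eta}.
$$

Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Put $\varepsilon=Q^2\theta$. Since $\nu+s\le2$ and $\eta\le2RJ\mu$,

$$
\varepsilon\le256J^2Q^2M_\nu R^{1+\nu}\mu^{\nu+s}\le Q^5M_\nu R^{1+\nu}T^{-\nu-s}.
$$

It therefore suffices to prove (13). Suppose it fails, and take $\tau$, $\bar E$, $b=b_*$ and $\delta_0$ from Lemma 3. Note that $\delta_0\ge Q\theta$.

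For an integer $d\ge0$, let $\mathcal P(d,\delta)$ be the statement

$$
f(y)\ge\bar E-\delta\quad\text{whenever }\|y-x_b\|\le d\eta .
$$

Lemma 3(4) gives $\mathcal P(0,\delta_0)$. We show that, for an absolute constant $C_2\ge1$,

$$
\mathcal P(d,\delta)\ \Longrightarrow\ \mathcal P\bigl(Q(d+1),\,C_2J\delta\bigr)\qquad\text{if }d\le W\text{ and }\delta_0\le\delta\le0.01\bar E. \tag{21}
$$

Assume $\mathcal P(d,\delta)$. By (4), every $t\in[b-d,b]$ satisfies $f_t\ge\bar E-\delta$, and hence $K_t\le\delta$. Let $a$ be the earliest stop in $[b-d,b]$, and fix $y$ with $\|y-x_b\|\le Q(d+1)\eta$.

*Case 1: $b-a\ge(d+1)/2$.* Applying (9) to the stops $a$ and $b$ gives

$$
\bar E-2\delta\le f(y)+CQ\theta .
$$

*Case 2: $b-a<(d+1)/2$.* We have $a\in[\tau-2W,\tau]$ and $E_a\ge0.99\bar E$. By Lemma 3(3), the preceding stop $a'$ exists and satisfies $n:=a-a'\le W$. By the choice of $a$, we have $a'<b-d$, so $n>(d+1)/2$. In particular, $\|y-x_a\|\le(2Q+1)n\eta$.

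Also $a'-3n\ge\tau-6W$, so Lemma 3(1) provides the energy bound required by Lemma 4. Applying that lemma to $a'$ and $a$ gives

$$
\bar E-f(y)\le CJ(\delta+\theta)+CQ\theta .
$$

Since $Q\theta\le\delta$, both cases prove (21).

Starting from $(0,\delta_0)$, apply (21) until $d>W$. Since $Q^L\ge T>W$, this takes at most $L$ rounds. By (11), the error never exceeds

$$
(C_2J)^L\delta_0\le Q^{-1/4+o(1)}\bar E\le0.01\bar E,
$$

so every application is valid. Finally, $\|x^\star-x_b\|\le2R\le W\eta$, so the last statement obtained applies to $x^\star$. It gives $0=f(x^\star)\ge0.99\bar E>0$, a contradiction. This proves (13) and the theorem. ∎
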